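# The cost of certifying k-means clusterings of low dimensional Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

A global method for k-means returns a clustering together with a valid lower bound on the optimal cost. We determine how small a gap such methods can certify in polynomial time on $n$ standard Gaussian points in a fixed dimension $d$. For every $k\ge2$ and every fixed running time exponent above one, the answer is $n^{-\Theta(\log d/d)}$, provided that worst-case lattice decoding requires exponential quantum time. Under the same hypothesis, every exact algorithm needs expected time $n^{\Omega(d/\log d)}$ on Gaussian data. The matching algorithm is unconditional and applies to any bounded data set with added Gaussian noise. We also prove, unconditionally, that cutting planes reach only a gap of $n^{-O(1/d)}$.

## 1 Introduction

### 1.1 Background

For points $X=(x_1,\dots,x_n)$ and centers $y=(y_1,\dots,y_k)$ in $\mathbb R^d$, write

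$$f_y(x)=\min_j\|x-y_j\|^2,\qquad \operatorname{cost}(y)=\frac1n\sum_{i=1}^n f_y(x_i),\qquad \operatorname{OPT}(X)=\min_y\operatorname{cost}(y).$$

Local methods give upper bounds on $\operatorname{OPT}(X)$. A global method also gives a lower bound, and so certifies the quality of its answer.

Ryner, Kronqvist and Karlsson [1] obtain lower bounds by minimizing a concave function over successive outer approximations of a low dimensional polytope. They prove that the gap tends to zero, and their experiments show two sources of difficulty. When three separated Gaussian clusters are made to overlap, the iteration count rises from 24 to 310. For overlapping clusters, passing from $d=2$ to $d=3$ increases the running time more than a hundredfold.

Is this a weakness of cutting planes, or of every global method? Worst-case hardness does not settle the question, since it concerns specially constructed inputs. The basic test case is a sample from a single Gaussian. Here $\operatorname{OPT}(X)$ concentrates around a constant, and a fixed set of centers is nearly optimal with high probability. The difficulty lies in proving this for the sample at hand.

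### 1.2 Contributions

The following results hold for all fixed $k,d\ge2$.

- We give a deterministic algorithm that runs in time $O(n^{1+\eta})$ and certifies a gap of $n^{-\Omega(\eta\log d/d)}$ on Gaussian-perturbed data. Neither exponent depends on $k$ (Theorem 3.1).
- We prove a matching reduction. Certifying a gap of $n^{-\alpha}$, $\alpha\le1/3$, on Gaussian data in time $O(n^\tau)$ gives a quantum algorithm for decoding arbitrary $N$-dimensional lattices in time $2^{O((\tau/\alpha)N\log d/d)}$ (Theorem 4.1).
- If lattice decoding is exponentially hard, the exponent $\log d/d$ is therefore optimal, and exact k-means takes expected time $n^{\Omega(d/\log d)}$ on Gaussian data (Corollary 4.2). For fixed $k$, this is within a factor $O(\log d)$ of the worst-case exponent.
- We show that the relaxation of [1] needs $\Omega(\epsilon^{-(d-1)/2})$ inequalities to certify a gap $\epsilon\ge n^{-1/3}$, however they are chosen (Proposition 5.1).
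- We extend the hardness to Gaussian mixtures of any separation, once $k$ is large enough (Proposition 5.2).

### 1.3 Related work

Inaba, Katoh and Imai [2] solve k-means exactly in $O(n^{kd+1})$ operations. Recent work gives worst-case evidence that a large exponent is necessary [3, 4]. In particular, Bai, Fomin and Xu [4] prove W[1]-hardness in $d$ for every fixed $k\ge2$. We are not aware of an earlier average-case lower bound in fixed dimension. Lloyd's method has polynomial smoothed complexity [5], but finds only local optima. Semidefinite relaxations certify optimality for separated clusters [6]. They also give good bounds without separation when $d\gg k$ [7], although that guarantee does not tend to zero with $n$ for fixed $k$ and $d$.

Proving hardness of certification by hiding an unusually good solution is the approach of Bandeira, Kunisky and Wein [8]. Hiding a periodic pattern in a Gaussian comes from continuous learning with errors [9, 10]. Diakonikolas, Kane and Ren [11] used the correlation of such a pattern with a piecewise linear function to prove hardness of ReLU regression. These results concern growing dimension.

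Our lattice argument follows Regev's iterative reduction [12] and uses his quantum step unchanged. Trading dimension for modulus appears in [13], and the use of lattices with a prescribed quotient group appears in [14]. Those reductions use groups of order $N^{\Omega(N)}$. For constant $d$ the modulus alone then exceeds the time needed to solve the lattice problem. We use groups of order $2^{O(N\log d)}$ and accept an exponentially weak signal. Lattice reductions running in exponential time were studied in [15] and, for average-case $k$-SUM, in [16].

Our algorithm turns the block elimination of Blum, Kalai and Wasserman [17] into a deterministic certificate; see also the Fourier analysis in [18]. Its use of exponential sums is in the spirit of the Erdős–Turán inequality.

### 1.4 Introduction to the method and structure of the paper

A data set that looks smooth can have an unexpectedly good clustering only if it carries a wave of high frequency. Conversely, a faint wave on a Gaussian creates a better clustering, because a Voronoi facet can be rotated into line with its troughs. Certifying k-means thus amounts to excluding a hidden frequency.

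Section 2 develops the algorithm from the first observation, and Section 3 bounds its gap. Section 4 derives the hardness result from the second. Section 5 treats cutting planes and mixtures.

## 2 Problem formulation and proposed algorithm

### 2.1 Formulation as a certification problem

Put $\mathrm e(t)=\exp(2\pi it)$. Let $g$ denote a standard Gaussian vector and $\varphi$ its density. *Gaussian data* are $n$ independent copies of $g$. A quantity is *negligible* if it is $n^{-\omega(1)}$, and $\tilde O$ hides powers of $\log n$.

A *certifier* is an algorithm that returns a number $L\le\operatorname{OPT}(X)$ on **every** input $X$. If it is randomized, it may err on each input with negligible probability. It *has gap* $\epsilon(n)$ on a distribution of inputs if, for all large $n$,

$$\Pr[\operatorname{OPT}(X)-L\le\epsilon(n)]\ge1/2.$$

The method of [1], stopped at any time, is a certifier. So is any exact algorithm that returns $0$ when it reaches a time limit.

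Input coordinates are rounded to $\lceil\log^2n\rceil$ binary places, and time means bit operations on a random access machine. Elementary functions and continuous random variables are computed to polylogarithmically many places. The resulting errors are negligible and are suppressed below, with certified bounds rounded in the safe direction. In Sections 2 and 3, constants and powers of $\log n$ may depend on $k$, $d$ and $\eta$, and $n$ is large.

### 2.2 Reduction to high frequencies

If some $\|x_i\|>2\log n$, the algorithm returns $L=0$. Otherwise it divides the data by $8\log n$, which changes costs by a factor $\Theta(\log^2 n)$. We may thus assume $\|x_i\|\le1/4$ and restrict the centers to $\mathcal Y=[-1/4,1/4]^{dk}$.

On $\Omega=[-1/2,1/2]^d$ define the window $W(x)=\prod_{l=1}^d\min\{1,2-4|x_l|\}$. It equals one on the data and vanishes on $\partial\Omega$. Hence $Wf_y$ extends to a periodic function with Lipschitz constant $O(1)$.

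**Lemma 2.1.** *For $y\in\mathcal Y$ and an integer $\Lambda\ge2$, there is a trigonometric polynomial $T(x)=\sum_{\|\xi\|_\infty<\Lambda}c_\xi\,\mathrm e(\langle\xi,x\rangle)$ such that, uniformly in $y$,*

$$\|T-Wf_y\|_\infty=O(\log\Lambda/\Lambda),\qquad \sum_\xi|c_\xi|=O(\log^{k^2}\Lambda).$$

*Proof.* Let $S(t)=\min\{1,\max\{0,(1-\Lambda t)/2\}\}$ and $S_{ij}(x)=S(\|x-y_i\|^2-\|x-y_j\|^2)$. Since $S_{ij}+S_{ji}=1$, expanding $\prod_{i<j}(S_{ij}+S_{ji})$ gives a partition of unity

$$1=\sum_{\mathcal T}S_{\mathcal T},\qquad S_{\mathcal T}=\prod_{(i\to j)\in\mathcal T}S_{ij},$$

indexed by the tournaments on $k$ vertices. A vertex $i(\mathcal T)$ of largest outdegree reaches every other vertex in at most two steps. Thus $\|x-y_{i(\mathcal T)}\|^2\le f_y(x)+2/\Lambda$ wherever $S_{\mathcal T}(x)>0$. It follows that

$$\tilde f(x)=\sum_{\mathcal T}W(x)\,\|x-y_{i(\mathcal T)}\|^2S_{\mathcal T}(x)$$

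is within $2/\Lambda$ of $Wf_y$.

The argument of $S$ in $S_{ij}$ is affine in $x$ and bounded on $\Omega$. On a bounded interval, $S$ agrees with a periodic trapezoidal wave whose $m$th Fourier coefficient is $O(\min\{1/|m|,\Lambda/m^2\})$. So on $\Omega$ each $S_{ij}$ is a sum of plane waves, with real frequencies, whose coefficients have absolute sum $O(\log\Lambda)$. For $S_{\mathcal T}$ the corresponding sum is $O(\log^{k^2}\Lambda)$.

Extended by zero, $W(x)\|x-y_i\|^2$ is a sum of products of continuous, compactly supported, piecewise polynomial functions of one variable. Its Fourier transform is therefore $O(\prod_l(1+|\omega_l|)^{-2})$. Consequently its product with any plane wave has Fourier coefficients on $\Omega$ of absolute sum $O(1)$. The coefficients of $\tilde f$ thus have absolute sum $O(\log^{k^2}\Lambda)$.

Take $T$ to be the Fejér mean of $\tilde f$ of order $\Lambda$. Fejér averaging increases neither the supremum norm nor the modulus of any coefficient, and it changes a Lipschitz function by $O(\log\Lambda/\Lambda)$. ∎

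Let $H$ be the least odd integer above $\log^3n$, and put $\hat X(\xi)=\frac1n\sum_i\mathrm e(\langle\xi,x_i\rangle)$ for $\xi\in\mathbb Z^d$. The algorithm will try to verify

$$|\hat X(\xi)|\le\frac{9+2\pi d}{\Lambda}\qquad\text{whenever } H/2<\|\xi\|_\infty<\Lambda. \tag{1}$$

**Proposition 2.2.** *If (1) holds and $2\le\Lambda\le n$, then in time $\tilde O(n)$ one can compute centers $y$ and a number $L\le\operatorname{OPT}(X)$ with $\operatorname{cost}(y)-L=\tilde O(1/\Lambda)$.*

*Proof.* Compute the real function

$$\rho(x)=\sum_{\|\xi\|_\infty<H/2}\hat X(\xi)\,\mathrm e(-\langle\xi,x\rangle),$$

which satisfies $|\rho|\le H^d$. For $T$ as in Lemma 2.1, the low frequencies cancel in $\frac1n\sum_iT(x_i)-\int_\Omega T\rho$. By (1), the others contribute $\tilde O(1/\Lambda)$.

Taylor expansion gives a polynomial $\tilde\rho$ within $1/n$ of $\rho$ on $\Omega$, of degree $O(H)$ and with rational coefficients of $\tilde O(1)$ bits. Setting $I(y)=\int_\Omega Wf_y\tilde\rho$, we obtain an explicit $\Delta=\tilde O(1/\Lambda)$ with

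$$|\operatorname{cost}(y)-I(y)|\le\Delta\qquad\text{for all }y\in\mathcal Y. \tag{2}$$

It remains to minimize $I$. The hyperplanes $x_l=\pm1/4$ divide $\Omega$ into $3^d$ boxes. For every $y$, we can dissect $\Omega$ into $O(1)$ simplices, each lying in one box and one Voronoi cell. The integral over such a simplex, positively oriented, is a polynomial of degree $O(H)$ in its vertices and $y$.

Hence the statement "some $y$ in a given subbox of $\mathcal Y$ has $I(y)\le b$" is a first-order sentence over the reals. It asserts the existence of $y$ and of such a dissection whose integrals sum to at most $b$. The sentence has $O(1)$ variables and polynomials, with degrees and coefficient lengths $\tilde O(1)$. Sentences with a fixed number of variables are decidable in time polynomial in these quantities [19].

Bisection on $b$, and then on the coordinates of $y$, gives $b\le\min I$ and $y$ with $I(y)\le b+\tilde O(1/n)$. Return $y$ and $L=b-\Delta$. The claim follows from (2). ∎

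### 2.3 Recursive scheme

Checking (1) directly involves about $\Lambda^d$ frequencies. We bound them simultaneously instead. For $0<\eta\le1$ set

$$\ell=\lceil\tfrac12\log_2d\rceil,\quad \Lambda=\lceil n^{\eta\ell/(20d)}\rceil,\quad D=\lceil\Lambda^{2/\ell}\rceil,\quad Q=D^\ell,\quad B=2\Lambda^{2^\ell}. \tag{3}$$

The groups $G_j=D^j\mathbb Z_Q^d$ decrease from $G_0=\mathbb Z_Q^d$ to $G_\ell=0$, and successive quotients have order $D^d$. A *list at level $j$* is a sequence $\mathcal L=(a_i,w_i)_{i=1}^m$ with $a_i\in G_j$, $w_i\in\mathbb C$ and $|w_i|\le1$. Its bias is

$$\operatorname{bias}(\mathcal L)=\max_\chi\Big|\frac1m\sum_iw_i\chi(a_i)\Big|,$$

where $\chi$ ranges over the nontrivial characters of $G_j$.

We define a number $U(\mathcal L)$ recursively. First compute the maximum $U_0$ over those $\chi$ that are trivial on $G_{j+1}$. If $j=\ell-1$, put $U=U_0$.

Otherwise, group the entries by their coset modulo $G_{j+1}$. Cut each group, in list order, into blocks of size $B$, discarding fewer than $D^dB$ entries in total. Since $B$ is even, the pairs in a block split into $B-1$ perfect matchings; fix one such splitting. For $t=1,\dots,B-1$, let $\mathcal L_t$ consist of the entries $(a_i-a_{i'},\,w_i\overline{w_{i'}})$, where $i<i'$ runs over the $t$th matching of every block. This is a list at level $j+1$. Put

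$$U(\mathcal L)=\max\Big\{U_0,\ \frac{D^dB}m+\Big(\frac1B+\max_tU(\mathcal L_t)\Big)^{1/2}\Big\}. \tag{4}$$

If there is no complete block, put $U=1$.

**Proposition 2.3.** *Every list satisfies $\operatorname{bias}(\mathcal L)\le U(\mathcal L)$.*

*Proof.* We use downward induction on the level. Only characters $\chi$ that are nontrivial on $G_{j+1}$ need attention. The discarded entries contribute at most $D^dB/m$. For the rest, Cauchy–Schwarz and expansion of the square give

$$\Big|\operatorname*{avg}_{\text{blocks}}\frac1B\sum_{i\in\text{block}}w_i\chi(a_i)\Big|^2\le\operatorname*{avg}_{\text{blocks}}\Big|\frac1B\sum_{i\in\text{block}}w_i\chi(a_i)\Big|^2\le\frac1B+\frac1B\sum_{t=1}^{B-1}\operatorname{bias}(\mathcal L_t).$$

Now apply the induction hypothesis. ∎

Each frequency in (1) can be written as $\xi=\xi_0+H\zeta$, with $\|\xi_0\|_\infty<H/2$ and $0<\|\zeta\|_\infty<\Lambda$. Define the list $\mathcal L(\xi_0)$ by

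$$a_i=\lfloor QHx_i\rfloor\bmod Q,\qquad w_i=\mathrm e(\langle\xi_0,x_i\rangle).$$

As $Q\ge\Lambda^2$, the character $a\mapsto\mathrm e(\langle\zeta,a\rangle/Q)$ is nontrivial, and $w_i\,\mathrm e(\langle\zeta,a_i\rangle/Q)$ is within $2\pi d/\Lambda$ of $\mathrm e(\langle\xi,x_i\rangle)$. So (1) holds if $U(\mathcal L(\xi_0))\le9/\Lambda$ for all $\xi_0$. This shows that the following algorithm is a certifier.

**Algorithm 1** (Certified k-means)

1. If some $\|x_i\|>2\log n$, return $L=0$. Otherwise rescale. *(Bound the data)*
2. Compute $U(\mathcal L(\xi_0))$ for all $\|\xi_0\|_\infty<H/2$. *(Bound the high frequencies)*
3. If one of these exceeds $9/\Lambda$, return $L=0$. *(No certificate found)*
4. Compute $y$ and $L$ by Proposition 2.2, undo the scaling, and return them. *(Solve the smooth problem)*

## 3 Convergence rate

**Theorem 3.1.** *Fix $k,d\ge2$ and $0<\eta\le1$. Algorithm 1 runs in time $O(n^{1+\eta})$. Suppose that $x_i=\mu_i+g_i$, where the $\mu_i$ are arbitrary unknown points with $\|\mu_i\|\le\log n$ and the $g_i$ are independent standard Gaussians. Then, except with negligible probability, the output satisfies*

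$$L\le\operatorname{OPT}(X)\le\operatorname{cost}(y)\le L+n^{-\eta\log_2d/(50d)}.$$

*Proof.* Since $d>4^{\ell-1}$, we have $\ell^22^\ell\le5d$. By (3),

$$D^d=O(n^{\eta/10}),\qquad B^\ell=O(n^{\eta/4}).$$

Every list in the recursion therefore has length $m\ge n/3^\ell$, and $D^dB/m\le1/B$. There are at most $H^dB^\ell$ lists. Each takes time $\tilde O(n+D^{2d})$ to form and process, so the total time is $\tilde O(n^{1+\eta/4})$.

Step 1 returns $0$ with negligible probability. For Step 3, call a random list at level $j$ *balanced* if its entries are independent, each $a_i$ is uniform on $G_j$, and each $\mathbb E[w_i\mid a_i]$ is a constant.

After scaling, the noise has standard deviation $\sigma=1/(8\log n)$. The density of $x_i$ modulo $\mathbb Z^d$ has Fourier coefficients of modulus $\exp(-2\pi^2\sigma^2\|\xi\|^2)$. Those with $\|\xi\|_\infty>H/2$ have a negligible absolute sum. Delete them, add that sum to the constant term, and renormalize. The result is a probability density at negligible total variation distance, so we may use it instead. Under this density,

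$$\mathbb E\,\mathrm e(\langle H\zeta,x_i\rangle)=\mathbb E\,\mathrm e(\langle\xi_0+H\zeta,x_i\rangle)=0\qquad(\zeta\in\mathbb Z^d\setminus\{0\}).$$

Thus $Hx_i\bmod\mathbb Z^d$ is uniform, and the conditional mean of $w_i$ given this variable is constant. Every $\mathcal L(\xi_0)$ is therefore balanced.

Now take a balanced list and condition on the cosets of all its entries modulo $G_{j+1}$. This fixes the blocks and matchings. The entries stay independent, and each $a_i$ is uniform on its coset. The pairs in one matching are disjoint, each difference $a_i-a_{i'}$ is uniform on $G_{j+1}$, and $\mathbb E[w_i\overline{w_{i'}}\mid a_i,a_{i'}]$ is constant. So each $\mathcal L_t$ is conditionally balanced.

For a balanced list and a nontrivial $\chi$, the variables $w_i\chi(a_i)$ are independent, bounded and centered. By Hoeffding's inequality, their average exceeds $1/B$ in modulus with probability $\exp(-\Omega(\sqrt n))$. A union bound gives $U_0\le1/B$ throughout the recursion, except with negligible probability.

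By (4), a bound $9B^{-\theta}$ at one level, with $\theta\le1$, then implies the bound $9B^{-\theta/2}$ at the preceding level. Hence $U(\mathcal L(\xi_0))\le9B^{-2^{-\ell}}\le9/\Lambda$, and the algorithm reaches Step 4. Its gap is $\tilde O(1/\Lambda)$, and $\Lambda\ge n^{\eta\log_2d/(40d)}$. ∎

**Remark 3.2.** For any $\alpha<1/2$ one can take $\Lambda=\lceil n^\alpha\rceil$ and check (1) directly. The check succeeds on the same data by Hoeffding's inequality. This gives gap $\tilde O(n^{-\alpha})$ in time $\tilde O(n^{1+\alpha d})$, for every $k$.

## 4 Hardness

For a full-rank lattice $M\subset\mathbb R^N$, let $\lambda_1(M)$ be the length of a shortest nonzero vector. The *bounded distance decoding* problem $\mathrm{BDD}(K)$ has as input a rational basis of $M$, a number $\delta\le\lambda_1(M)/K$, and a target within distance $\delta$ of $M$. The task is to find the lattice point closest to the target. Running times for this problem omit a polynomial in the input length.

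**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for fixed $k\ge2$, $\tau\ge1$ and $0<\alpha\le1/3$.*

*(i) Fix $d\ge2$. If a certifier with running time $O(n^\tau)$ has gap $n^{-\alpha}$ on Gaussian data in $\mathbb R^d$, then $\mathrm{BDD}(6\sqrt d)$ has a worst-case quantum algorithm with running time*

$$O\big(2^{C(\tau/\alpha)N\log d/d}\big).$$

*(ii) If one certifier achieves these bounds uniformly for $2\le d\le\log_2n$, then $\mathrm{BDD}(N)$ has a worst-case quantum algorithm with running time $2^{O(\sqrt N\log N)}$.*

The theorem is unconditional. To obtain lower bounds from it we use the following hypothesis, which to our knowledge is consistent with all known lattice algorithms.

**Hypothesis (H).** *For some $c_0>0$, no quantum algorithm solves $\mathrm{BDD}(N)$ in time $O(2^{c_0N})$.*

**Corollary 4.2.** *Assume (H). There is $c>0$ such that, on Gaussian data and for all $k,d\ge2$:*

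*(a) a certifier with time $O(n^\tau)$, $\tau\ge1$, and gap $n^{-\alpha}$, $\alpha\le1/3$, has $\tau\ge c\alpha d/\log d$;*

*(b) an exact algorithm with expected time $O(n^\tau)$, $\tau\ge1$, has $\tau\ge cd/(3\log d)$;*

*(c) for fixed $\tau>1$, the supremum of the exponents $\alpha$ attainable in time $O(n^\tau)$ is $\Theta(\log d/d)$ as $d\to\infty$, uniformly in $k$.*

*Proof.* For $N\ge6\sqrt d$, instances of $\mathrm{BDD}(N)$ are instances of $\mathrm{BDD}(6\sqrt d)$, which gives (a). For (b), stop the algorithm at twice its expected time bound and apply (a) with $\alpha=1/3$. Part (c) combines (a) with Theorem 3.1. ∎

The rest of this section proves Theorem 4.1. All estimates are uniform for $2\le d\le\log_2n$. Constants may depend on $k,\tau,\alpha$, except that those in $n^{O(\tau)}$ and in Section 4.3 are absolute.

### 4.1 The effect of a wave

Write

$$f_y(x)=\|x\|^2-\Phi_y(x),\qquad \Phi_y(x)=\max_j\big(2\langle x,y_j\rangle-\|y_j\|^2\big).$$

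Let $V=\min_y\mathbb Ef_y(g)$. The minimum is attained at some $y^*$ with $k$ distinct centers, each the centroid of its Voronoi cell [20, Section 4]. Any $k$ points can be rotated into $\mathbb R^k$, so we use the same $y^*$ for all $d\ge k$. Every rotation of $y^*$ is also optimal.

**Lemma 4.3.** *Let the $x_i$ be independent with a density $\psi\le3\varphi$. Except with negligible probability, all $\|x_i\|\le\log n$, and*

$$\Big|\frac1n\sum_iF(x_i)-\int F\psi\Big|\le n^{-0.45}$$

*for $F(x)=\|x\|^2$ and for all $F(x)=\max_{j\le k}(\langle u_j,x\rangle+b_j)$ with $\|u_j\|,|b_j|\le1$. On this event, $|\operatorname{cost}(y)-\int f_y\psi|\le n^{-0.4}$ whenever all $\|y_j\|\le\log n$. If $\psi=\varphi$, then $|\operatorname{OPT}(X)-V|\le n^{-0.4}$.*

*Proof.* The region $\|x\|>\log n$ has negligible probability and contributes negligibly to the integrals. On its complement the functions are bounded by $\log^2n$. Apply Hoeffding's inequality on a $1/n$-net of the parameters, which has $\exp(O(\log^2n))$ elements. The second statement follows by scaling $\Phi_y$. The last follows because optimal centers for $X$ can be taken in the convex hull of the data. ∎

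**Lemma 4.4.** *There are a unit vector $u$ and $c_1>0$ with the following property. Put $h(\omega)=\mathbb E[\Phi_{y^*}(g)\,\mathrm e(\omega\langle u,g\rangle)]$. If $\omega_0$ is large enough and $\omega$ is uniform on $[\omega_0,2\omega_0]$, then*

$$\Pr\big[\,|h(\omega)|\ge c_1\omega^{-2}\big]\ge c_1.$$

*Proof.* It suffices to treat $d\le k$. The function $\Phi=\Phi_{y^*}$ is convex and piecewise affine. Let $u$ be normal to a facet between two Voronoi cells. In the sense of distributions,

$$\partial_u^2(\Phi\varphi)=\varphi\,\partial_u^2\Phi+2\,\partial_u\Phi\,\partial_u\varphi+\Phi\,\partial_u^2\varphi.$$

The last two terms are integrable functions. The measure $\partial_u^2\Phi$ is a nonnegative multiple of surface measure on each facet, and a positive multiple on the chosen one. So the left side is a finite signed measure, and its image $\nu$ under $x\mapsto\langle u,x\rangle$ has an atom.

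Integration by parts gives $\hat\nu(\omega):=\int\mathrm e(\omega t)\,d\nu(t)=-4\pi^2\omega^2h(\omega)$. As in Wiener's lemma, dominated convergence gives

$$\frac1{\omega_0}\int_{\omega_0}^{2\omega_0}|\hat\nu|^2=\iint\frac1{\omega_0}\int_{\omega_0}^{2\omega_0}\mathrm e(\omega(t-t'))\,d\omega\,d\nu(t)\,d\nu(t')\longrightarrow\sum_t\nu(\{t\})^2>0.$$

Since $|\hat\nu|$ is bounded, it exceeds a positive constant on a fixed fraction of the interval. ∎

### 4.2 Finding a hidden character

Let $p$ be an odd prime. A *source with secret $s\in\mathbb Z_p^d$ and strength $\gamma\in[0,1]$* produces independent, identically distributed pairs $(a,w)$, where $a$ is uniform on $\mathbb Z_p^d$, $|w|\le1$, and

$$\mathbb E[w\mid a]=\gamma\,\mathrm e(\langle a,s\rangle/p). \tag{5}$$

**Proposition 4.5.** *Suppose that a certifier as in Theorem 4.1 exists. Let $p\ge2^d$ be a large prime and $n=\lceil p^{10/\alpha}\rceil$. A classical randomized algorithm finds the secret of any source of strength at least $1/p$, except with negligible probability. It uses at most $n^2$ samples and time $n^{O(\tau)}$.*

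*Proof.* **Converting samples to points.** Represent elements of $\mathbb Z_p^d$ by integer vectors with $\|s\|_\infty<m:=(p+1)/2$, and put $\kappa(s)=\prod_l(1-|s_l|/m)$. For $\lambda\in[p,2p]$ define

$$\Pi(a\mid x)=p^{-d}\sum_{\|j\|_\infty<m}\kappa(j)\,\mathrm e(\langle j,\lambda x-a/p\rangle).$$

This is a product of Fejér kernels, so it is nonnegative. Orthogonality of characters gives

$$\sum_a\Pi(a\mid x)\,\mathrm e(\langle a,s\rangle/p)=\kappa(s)\,\mathrm e(\lambda\langle s,x\rangle). \tag{6}$$

The case $s=0$ shows that $\varphi(x)\Pi(a\mid x)$ is a joint probability law. Its $a$-marginal is negligibly close to uniform, because $\mathbb E\,\mathrm e(\lambda\langle j,g\rangle)=\exp(-2\pi^2\lambda^2\|j\|^2)$.

Given a sample $(a,w)$, draw $x$ from this law conditioned on $a$. The coordinates are independent, and rejection sampling produces each in $\tilde O(p)$ attempts. For a phase $\theta\in[0,1]$, keep $x$ with probability $(1+\operatorname{Re}(\mathrm e(\theta)w))/2$. By (5) and (6), up to negligible total variation, the kept points have density

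$$\psi(x)\ \propto\ \varphi(x)\Big(1+\gamma\kappa(s)\cos2\pi\big(\lambda\langle s,x\rangle+\theta\big)\Big). \tag{7}$$

If $\gamma=0$, they are Gaussian. If $s\ne0$, the integral of the right side is negligibly close to one. In both cases $\psi\le3\varphi$, and $3n$ samples yield $n$ points except with negligible probability.

**The gain in cost.** Let $s\ne0$ and $\omega=\lambda\|s\|$. Choose an orthogonal $R$ with $Ru=s/\|s\|$. Since $\omega\ge p$, the wave has a negligible effect on the second moment. Therefore

$$\int f_{Ry^*}\psi=V-\gamma\kappa(s)\operatorname{Re}\big(\mathrm e(\theta)h(\omega)\big)+\text{negligible}. \tag{8}$$

Suppose that $s,\lambda,\theta$ are independent and uniform. Then

$$\mathbb E\log\frac1{\kappa(s)}=\frac{2d}p\log\frac{m^m}{m!}\le\frac{2d(m-1)}p<d.$$

By Markov's inequality, with probability at least $1/3$ we have both $s\ne0$ and $\kappa(s)\ge e^{-2d}\ge p^{-3}$. Also $\omega^2\le dp^4\le p^5$. Given such an $s$, Lemma 4.4 yields $|h(\omega)|\ge c_1p^{-5}$ with probability at least $c_1$. Given $s$ and $\lambda$, the real part in (8) is at least $|h(\omega)|/2$ with probability at least $1/3$. If $\gamma\ge1/p$, then with probability at least $c_1/9$,

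$$\int f_{Ry^*}\psi\le V-\tfrac13c_1p^{-9}. \tag{9}$$

**Testing for a signal.** We now distinguish $\gamma=0$ from $\gamma\ge1/p$. Put $\epsilon=p^{-10}\ge n^{-\alpha}$ and $J=\lceil\log^2n\rceil$. Run the certifier on $J$ fresh Gaussian data sets, and let $\hat V$ be its largest output. By Lemma 4.3 and the definition of the gap, except with negligible probability,

$$V-2\epsilon\le\hat V\le V+\epsilon. \tag{10}$$

Next perform $J$ independent trials. In each, choose $s'\in\mathbb Z_p^d$, $\lambda$ and $\theta$ uniformly. Multiply every $w$ by $\mathrm e(\langle a,s'\rangle/p)$, which makes the secret uniform. Generate $J$ data sets from (7), using $3n$ samples for each, and abandon the trial if too few points are kept. Report a signal if all $J$ outputs of the certifier are below $\hat V-3\epsilon$.

If $\gamma=0$, the largest output in each trial is at least $V-2\epsilon$, as in (10), and no signal is reported. If $\gamma\ge1/p$, some trial satisfies (9). The certifier is valid on every input, so Lemma 4.3 bounds all its outputs in that trial by

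$$V-\tfrac13c_1p^{-9}+\epsilon<V-5\epsilon\le\hat V-3\epsilon.$$

In both cases the probability of error is negligible.

**Recovering the secret.** We use the guessing argument of [12, Section 4]. To test whether $s_l=b$, choose a fresh uniform $r\in\mathbb Z_p$ for each sample, add $r$ to $a_l$, and multiply $w$ by $\mathrm e(rb/p)$. The conditional mean in (5) is multiplied by $\mathbb E_r\,\mathrm e(r(b-s_l)/p)$. The strength thus remains $\gamma$ if $b=s_l$ and becomes zero otherwise. Trying all $pd$ guesses uses at most $3pdJ^2n\le n^2$ samples. ∎

### 4.3 Decoding a lattice

Let $M^*$ be the dual lattice of $M$. The discrete Gaussian $\mathcal D_{M,r}$ gives each $v\in M$ a probability proportional to $\exp(-\pi\|v\|^2/r^2)$. We use four known results.

- **(F1)** If $\lambda_1(M)\ge\sqrt N$, then $\sum_{z\in M\setminus\{0\}}e^{-\pi\|z\|^2}\le2^{-N}$. This is Banaszczyk's bound, in the form of [21, Lemma 3.2].
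- **(F2)** Let $\delta<\lambda_1(M)/2$, and suppose an oracle finds the closest lattice point for targets within distance $\delta$ of $M$. Then a polynomial time quantum algorithm samples from $\mathcal D_{M^*,\sqrt N/(\sqrt2\delta)}$, with total variation error $2^{-\Omega(N)}$ [12, Lemma 3.14 and its proof].
- **(F3)** A lattice point whose distance to the target is at most $2^{N/2}$ times the minimum can be found in polynomial time [22].
- **(F4)** A closest lattice point can be found in time $2^{O(N)}$ [23].

*Proof of Theorem 4.1.* We prove the bound in (i) for $2\le d\le\sqrt N$ and large $N$. Part (ii) is then the case $d=\lfloor\sqrt N\rfloor$.

Let $q=\lceil\sqrt d\rceil$. Let $p$ be the least prime that is at least $(8q+2)^{N/d}$, and put $n=\lceil p^{10/\alpha}\rceil$. Then $p\ge2^d$ and

$$\log n=O\big(N\log d/(\alpha d)\big).$$

It suffices to decode in time $n^{O(\tau)}$. By (F4), we may assume $n\le2^{c_2N}$ for a sufficiently small absolute constant $c_2>0$. The input satisfies $\lambda_1(M)\ge3q\delta$.

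**A chain of sublattices.** Set $M_0=M$. Given $M_j$, choose a uniformly random homomorphism $\sigma_j:M_j\to\mathbb Z_p^d$ and let $M_{j+1}$ be its kernel. The map is surjective except with probability at most $p^{d-N}$. Put $\delta_j=q^j\delta$. We claim that, with probability $1-O(N2^{-N})$,

$$\lambda_1(M_j)\ge b_j:=3q\,2^j\delta_j\qquad(0\le j\le N). \tag{11}$$

Assume this for $j$. By a volume argument, $M_j$ has at most $(4q+1)^N$ points of norm less than $b_{j+1}=2qb_j$. None of the nonzero ones lies in $pM_j$, since $p\ge2q$. Each of them therefore belongs to $M_{j+1}$ with probability $p^{-d}\le(8q+2)^{-N}$. A union bound proves the claim. Fix a chain that satisfies (11) and has all maps surjective. Its bases, kept in Hermite normal form, have polynomial length.

For $j=N,N-1,\dots,0$ we construct a deterministic decoder for targets within distance $\delta_j$ of $M_j$. For $j=N$, this is provided by (F3) and (11).

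**Producing a source.** Suppose the decoder for $M_{j+1}$ is available. By (F2), we can draw samples

$$v\sim\mathcal D_{M_{j+1}^*,\,r},\qquad r=\frac{\sqrt N}{\sqrt2\,q\delta_j},$$

each with error $2^{-\Omega(N)}$. Every such $v$ defines a character of $M_j/M_{j+1}$. Hence there is a unique $a(v)\in\mathbb Z_p^d$ with

$$\mathrm e(\langle v,z\rangle)=\mathrm e(\langle a(v),\sigma_j(z)\rangle/p)\qquad(z\in M_j).$$

The map $v\mapsto a(v)$ is onto and computable by linear algebra. Its fibers are the cosets of $M_j^*$.

Consider a target $t=z_0+x$, with $z_0\in M_j$ and $\|x\|\le\delta_j$. Put $s=\sigma_j(z_0)$ and form the pair

$$a=a(v),\qquad w=\mathrm e(\langle v,t\rangle)=\mathrm e(\langle a,s\rangle/p)\,\mathrm e(\langle v,x\rangle).$$

On a fiber $v_0+M_j^*$, Poisson summation gives

$$\sum_{v\in v_0+M_j^*}e^{-\pi\|v\|^2/r^2}\,\mathrm e(\langle v,x\rangle)=r^N\det(M_j)\sum_{z\in M_j}e^{-\pi r^2\|z-x\|^2}\,\mathrm e(\langle z,v_0\rangle). \tag{12}$$

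For $z\ne0$ we have $\|z-x\|\ge\|z\|/2$. Moreover $(r/2)\lambda_1(M_j)\ge\sqrt N$ by (11). By (F1), the terms with $z\ne0$ in the last sum total at most $2^{-N}$ in modulus. The term $z=0$ is

$$\gamma=e^{-\pi r^2\|x\|^2}\ge e^{-\pi N/(2d)}\ge p^{-0.6},$$

where we used $p\ge18^{N/d}$.

Applying (12) with $x=0$ shows that $a$ is within $O(2^{-N})$ of uniform. Dividing the two instances of (12) gives

$$\mathbb E[w\mid a]=\gamma\,\mathrm e(\langle a,s\rangle/p)+\Delta(a),\qquad|\Delta(a)|\le\epsilon_0:=4\cdot2^{-N}.$$

For the analysis, replace $w$ by $-\Delta(a)/\epsilon_0$ with probability $\epsilon_0/(1+\epsilon_0)$. This cancels the error term. Our pairs are thus within total variation distance $2^{-\Omega(N)}$ of a source with secret $s$ and strength $\gamma/(1+\epsilon_0)\ge1/p$.

Since $c_2$ is small, the total error over $n^2$ samples is $o(1)$. For each fixed target, Proposition 4.5 therefore finds $s$ with probability at least $2/3$.

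**Fixing the samples.** The vectors $v$ do not depend on the target. Let $\mathcal B$ bound the bit length of all targets that occur. Draw and store the vectors and random bits for $O(\mathcal B+N)$ independent runs, and use the majority answer. By a union bound, with probability at least $1-2^{-N}$, this deterministic procedure finds $s$ for every admissible target of length at most $\mathcal B$.

Knowing $s$, compute some $z'\in M_j$ with $\sigma_j(z')=s$. Then $t-z'$ is within distance $\delta_j\le\delta_{j+1}$ of $z_0-z'\in M_{j+1}$. One call to the decoder for $M_{j+1}$ finds this point, and hence $z_0$. This completes the decoder for $M_j$. It is a classical circuit, so it can serve as the oracle in (F2).

Every target that occurs is the input target or a query made by (F2), minus at most $N$ representatives $z'$. A polynomial $\mathcal B$ can therefore be fixed in advance. Each decoder calls the next one only once, so their running times add. Each level needs $n^2$ times a polynomial number of calls to (F2). The total time is $n^{O(\tau)}$ times a polynomial in the input length, and the decoder for $M_0$ solves the given instance. ∎

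## 5 Cutting planes and separated clusters

### 5.1 The number of cuts

We recall the formulation of [1], divided by $n$. Let $\Gamma\in[0,1]^{n\times k}$ have row sums one and column sums at least one. Associate with it the matrix $Z$ whose columns are $(\hat z_j,n_j)=\frac1n\sum_i\Gamma_{ij}(x_i,1)$. These matrices form a polytope $\mathcal F$, and $\operatorname{OPT}(X)$ is the minimum over $\mathcal F$ of

$$F(Z)=\frac1n\sum_i\|x_i\|^2-\sum_j\frac{\|\hat z_j\|^2}{n_j}.$$

**Proposition 5.1.** *Fix $k,d\ge2$. Except with negligible probability, Gaussian data have the following property for all $\epsilon\ge n^{-1/3}$. If a polyhedron $\mathcal P\supset\mathcal F$ satisfies $F\ge\operatorname{OPT}(X)-\epsilon$ at all its points with positive $n_j$, then it has $\Omega(\epsilon^{-(d-1)/2})$ defining inequalities.*

*Proof.* We may assume that $\epsilon$ is small. Translate the data to have mean zero, a shift of $O(\epsilon)$ by Lemma 4.3. On the affine space where $\sum_j(\hat z_j,n_j)$ equals its value on $\mathcal F$, this is a change of coordinates that preserves $F$. We work in that space.

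Let $\pi_j>0$ and $z_j^*$ be the Gaussian mass and first moment of the $j$th Voronoi cell of $y^*$. Then $\sum_jz_j^*=0$ and $\sum_j\|z_j^*\|^2/\pi_j=d-V>0$. For an orthogonal $R$, let $Z(R,\lambda)$ have columns $(\lambda Rz_j^*,\pi_j)$. The constraints $n_j\ge1/n$ hold at these points and can be ignored.

The support function of $\mathcal F$ at $A=(A_1,\dots,A_k)$ is then $\frac1n\sum_i\max_j\langle A_j,(x_i,1)\rangle$. By Lemma 4.3 it is within $O(\epsilon\|A\|)$ of

$$S(A)=\mathbb E\max_j\langle A_j,(g,1)\rangle.$$

To test membership it suffices to consider $\sum_jA_j=0$. We have $\langle A,Z(R,1)\rangle\le S(A)$. We also have $\langle A,Z(R,0)\rangle\le S(A)-c\|A\|$ for some $c>0$. This follows by compactness, since a maximum of affine functions that are not all equal exceeds their $\pi$-weighted average on an open set.

For a large constant $K$, it follows that $Z(R,1-K\epsilon)\in\mathcal F$ for every $R$. On the other hand,

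$$F(Z(R,1+K\epsilon))\le V+O(\epsilon)-2K\epsilon(d-V)<\operatorname{OPT}(X)-\epsilon,$$

so every $Z(R,1+K\epsilon)$ must be cut off.

On these points an inequality of $\mathcal P$ has the form $\lambda\operatorname{tr}(RE)\le b$, for some $d\times d$ matrix $E$. Validity gives $b\ge(1-K\epsilon)\|E\|_*$, where $\|\cdot\|_*$ is the nuclear norm. The inequality therefore cuts off $Z(R,1+K\epsilon)$ only if $\operatorname{tr}(RE)>(1-2K\epsilon)\|E\|_*$. The leading left and right singular vectors of $E$ must then satisfy $\langle Ru_1,v_1\rangle>1-2Kd\epsilon$. Such $R$ have Haar measure $O(\epsilon^{(d-1)/2})$, and the claim follows. ∎

For $d>6\tau+1$, a method that generates $O(n^\tau)$ valid cuts thus cannot attain an exponent above $2\tau/(d-1)$. Theorem 3.1 exceeds this by a factor of order $\log d$.

### 5.2 Cluster separability

One motivation in [1] is to compare optimal costs across values of $k$. This requires solving instances with more centers than there are true clusters. In that situation separation does not remove the hardness.

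**Proposition 5.2.** *Let $P_0$ be a finite mixture of Gaussians on $\mathbb R^m$ with identity covariances and rational parameters. There is $k_0$ such that, for all $k\ge k_0$ and $d\ge2$, Theorem 4.1(i) holds for data from $P=P_0\otimes\mathcal N(0,I_d)$, with $\tau/\alpha$ replaced by $\tau/\alpha+m$.*

*Proof.* Choose $k_0$ so that the first $m+1$ coordinates can be quantized at cost below one. The optimal cost for $P$ is then below $d$. Hence the optimal centers do not all share their last $d$ coordinates, and some Voronoi facet has a normal $u=(u',u'')$ with $u''\ne0$.

Lemmas 4.3 and 4.4 hold for $P$ and this $u$, with the same proofs. The Fourier transform of a finite measure is uniformly continuous. So the lower bound in Lemma 4.4, with a smaller constant, persists at all frequencies within a fixed distance of $\omega u$.

In each trial of Proposition 4.5, also choose $\xi'$ uniformly in a sufficiently large centered cube of side $O(p^2)$ in $\mathbb R^m$. For each sample draw $x'\sim P_0$, and keep $(x',x)$ using the phase $\theta+\langle\xi',x'\rangle$. This plants a wave of frequency $(\xi',\lambda s)$ on $P$.

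Put $\omega=\lambda\|s\|/\|u''\|$. With probability $\Omega(p^{-2m})$, the vector $\xi'$ lies within the required distance of $\omega u'$. Rotating the last $d$ coordinates then gives (9), with a different constant. We use $p^{2m}$ times as many trials. Section 4.3 now applies with $np^m$ in place of $n$ in the sample and time bounds. ∎

## 6 Discussion

The difficulty observed in [1] for overlapping clusters is not specific to cutting planes. Under (H), every method that supplies valid lower bounds meets it, even on a single Gaussian. In particular, exact k-means has no smoothed running time bound of the form $f(k,d)\,\mathrm{poly}(n,1/\sigma)$ at noise level $\sigma$, in contrast with Lloyd's method [5].

The lower bound concerns algorithms that are valid on every input. It does not exclude a fast heuristic that finds the optimum of most Gaussian samples without proof. Algorithm 1 establishes an exponent, and its constants are too large for practical use.

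Three questions remain open. For exact optimization with fixed $k$, a factor $\log d$ separates Corollary 4.2(b) from the worst-case exponent. The optimal dependence of the gap on large $\tau$ is undetermined. Finally, the reduction is quantum only through (F2), and a classical replacement for that step would give the same conclusions from a classical hypothesis.
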